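# Iterated resampling from piecewise linear estimators of the quantile function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanke and Bosq (2021) studied two estimators joining the midpoints of the sample quantile function, one anchored at the known support [0,1] and one extrapolated at both ends. They found the same mean integrated squared error to the second order. We ask what happens when a sample of size $n$ is repeatedly replaced by a sample drawn from its own estimator, as $n\to\infty$. With the anchored estimator, the sample collapses to a point, which then moves on the time scale $n\log n$ as a pure-jump Markov process. We determine this process. Its equilibrium does not depend on the data and has variance $(\sqrt{17}-3)/8$. With the extrapolated estimator and a density bounded away from zero, the sample converges to a point whose law tends to that of the data. Finally, the midpoint is a threshold. If the anchored polygon uses the positions $(k-\alpha)/(n+1-2\alpha)$ with $0\le\alpha<\frac12$, the sample splits between 0 and 1 in $\mathrm{Beta}(1-2\alpha,1-2\alpha)$ proportions.

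## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ on $[0,1]$, and let $X_1^*\le\dots\le X_n^*$ be the order statistics. Following Hazen (1914), Blanke and Bosq (2021) smooth the sample quantile function $F_n^{-1}$ by joining the points $(\frac{k-1/2}{n},X_k^*)$. Their estimator $G_{n1}^{-1}$ ties this polygon to the ends of the support, while $G_{n2}^{-1}$ prolongs its first and last segments. For a positive $C^1$ density $f$, both lower the mean integrated squared error (MISE) by $\frac1{4n^2}\int_0^1 1/f+\mathcal O(n^{-5/2})$.

A continuous quantile function also serves to simulate new data without ties. Suppose that we do so, refit the estimator to the new data, and repeat. With $F_n^{-1}$, this is the Wright–Fisher model: after a number of generations of order $n$, only copies of one original observation remain. Does interpolation prevent this collapse, and do the two estimators remain equivalent? Both answers are negative. Both procedures collapse, but $G_{n2}^{-1}$ retains $F$ as the law of the collapse point (for a density bounded away from zero), whereas $G_{n1}^{-1}$ forgets $F$ on the time scale $n\log n$. Plotting positions with $0\le\alpha<\frac12$, which include those of Weibull and Blom, lead to a third behaviour.

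Repeated refitting has received much attention under the name of model collapse. We refer to Shumailov et al. (2024), to Seddik et al. (2024) and Suresh et al. (2024) for rates in discrete and Gaussian models, and to Borkar (2025) for the effect of an external source of data. Plotting positions are reviewed in Hyndman and Fan (1996), and Malik and Pitt (2011) use midpoint interpolation in the resampling step of particle filters. We know of no earlier limit theorem for the iterations studied here.

Several of our tools have antecedents. Following $r$ tagged points is the standard approach to stochastic flows (Le Jan and Raimond, 2004). Encoding consistent rates by one measure goes back to Pitman (1999) and, for sticky flows, to Howitt and Warren (2009). Logarithmic scales appear in Foster (1971), for a critical branching process restarted at zero, and in Cox and Griffeath (1986). The Beta limit is Wright's (1931) mutation–drift equilibrium. The main new ingredient is a recursion of Perron–Frobenius problems describing how the logarithmic scales interact.

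Section 2 defines the iterations and gives their limits, the main result being Theorem 2.6. Section 3 discusses what remains open. The technical proofs are in the appendix.

## 2. The iterated quantile estimators

### 2.1. Definition

Let $n\ge2$, $0\le\alpha\le\frac12$ and $c=1-2\alpha$. Put $p_0=0$, $p_{n+1}=1$ and $p_k=(k-\alpha)/(n+c)$ for $1\le k\le n$.

**Definition 2.1.**

1) $Q_\alpha$ is the polygon through the points $(p_k,X_k^*)$, $0\le k\le n+1$, where $X_0^*=0$ and $X_{n+1}^*=1$. Thus $Q_{1/2}=G_{n1}^{-1}$.

2) $G_{n2}^{-1}$ equals $G_{n1}^{-1}$ on $[\frac1{2n},1-\frac1{2n}]$, and is extended to $[0,1]$ by prolonging its two extreme segments.

3) Generation 0 is $X_1,\dots,X_n$. If $Q$ is the chosen estimator computed from generation $m$, then generation $m+1$ is $Q(U_{m,1}),\dots,Q(U_{m,n})$. The $U_{m,i}$ are independent uniform variables, independent of generation 0.

We write $\mu_m$ and $F_{n,m}$ for the empirical measure and distribution function of generation $m$. The symbol $\Rightarrow$ denotes convergence in law as $n\to\infty$, probability measures being given the weak topology. We set $L=\log(n+1)$. Constants may depend on $\alpha$ and on the integer $r$ below, but not on $n$, $m$ or the initial sample.

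### 2.2. First properties

We iterate $Q_\alpha$, from an arbitrary initial sample in $[0,1]$. Fix $r\ge1$ and take further independent uniform variables $V_1,\dots,V_r$. They cut $[0,1]$ into $r+1$ intervals. Let $x^{(m)}=(x_0^{(m)},\dots,x_r^{(m)})$ count the points of generation $m$ in these intervals, from left to right. With $e_{r,k}(t)=\binom rk t^k(1-t)^{r-k}$, we have
$$\mathbb E\,x_k^{(m)}/n=\mathbb E\,\mu_m(e_{r,k}).\tag{1}$$

**Lemma 2.2.** *The law of $x^{(m+1)}$ is the image of that of $x^{(m)}$ under the following transition $x\mapsto x'$. For $1\le i\le r$, put $K_i=x_0+\dots+x_{i-1}$ and draw independent $T_i$ uniformly in $[p_{K_i},p_{K_i+1}]$. Let $y/n$ be the vector of the $r+1$ spacings of the $T_i$ in $[0,1]$, and draw $x'$ from the multinomial law with parameters $n$ and $y/n$. Moreover, $|y_j-x_j|\le2$.*

*Proof.* Given generation $m$ and the ranks $nF_{n,m}(V_i)$, the $V_i$ are independent and uniform on their sample spacings. The map $Q_\alpha^{-1}$ sends a nonempty spacing of rank $K$ affinely onto $(p_K,p_{K+1})$, and $Q_\alpha(U)\le V_i$ if and only if $U\le Q_\alpha^{-1}(V_i)$. The last claim follows from $k-1\le np_k\le k$ for $1\le k\le n$. □

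Write $b(x)=\mathbb E(y\mid x)-x$ and $z(x)=\mathbb I\{\min_jx_j=0\}$. For $1\le K_i\le n-1$,
$$\mathbb E(nT_i)-K_i=\frac{c}{n+c}\Big(\frac n2-K_i\Big).\tag{2}$$
So for $\alpha=\frac12$, the drift $b$ vanishes unless some count is zero. The next lemma, proved in the appendix, shows that this is rare.

**Lemma 2.3.** *For all $m_0\ge0$ and $M\ge1$,*
$$\sum_{m=m_0}^{m_0+M-1}\mathbb E\,z(x^{(m)})\le C(M+n)/L.$$

Cutting time into stretches of length $n$ gives, for each $\kappa>0$,
$$\frac1n\sum_{j<m}e^{-\kappa(m-1-j)/n}\,\mathbb E\,z(x^{(j)})\le C_\kappa/L.\tag{3}$$

**Proposition 2.4.** *If $\alpha=\frac12$, then $\mathbb E\iint|s-t|\,\mu_m(ds)\mu_m(dt)\le e^{-m/n}+C/L$.*

*Proof.* Take $r=1$. The left side equals $2\,\mathbb E\,x_0^{(m)}x_1^{(m)}/n^2$. By (2),
$$\mathbb E(x_0'x_1'\mid x)=(1-\tfrac1n)\,\mathbb E(y_0y_1\mid x)\le(1-\tfrac1n)x_0x_1+nz(x).$$
Iterate and use (3). □

The smaller values of $\alpha$ behave quite differently.

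**Theorem 2.5.** *Let $0\le\alpha<\frac12$ and iterate $Q_\alpha$ from any initial samples in $[0,1]$. If $m/n\to\infty$, then $\mu_m\Rightarrow Z\delta_0+(1-Z)\delta_1$, where $Z$ has the $\mathrm{Beta}(1-2\alpha,1-2\alpha)$ law.*

*Proof.* For $r=2$, (2) gives $\mathbb E(x_1'\mid x)\le(1-\frac c{n+c})x_1+3z(x)$. Hence $\mathbb E\,x_1^{(m)}/n\to0$ by (3). With $Z_m=\int_0^1F_{n,m}$, it follows that
$$\mathbb E\int_0^1|F_{n,m}(v)-Z_m|\,dv\le\mathbb E|F_{n,m}(V_1)-F_{n,m}(V_2)|\to0.$$
The integral is the 1-Wasserstein distance from $\mu_m$ to $Z_m\delta_0+(1-Z_m)\delta_1$. It therefore suffices to find the limit law of $F_{n,m}(V_1)$.

Take $r=1$ and $w=x_0/n$. Since $b_0=c(\frac12-w)+\mathcal O(z+1/n)$, Taylor's formula gives, for each $j\ge1$,
$$\mathbb E(w'^j\mid x)=w^j+\frac j{2n}\big[(j-1+c)w^{j-1}-(j-1+2c)w^j\big]+\mathcal O(n^{-3/2}+z/n).$$
By (3) and induction on $j$, the $j$-th moment tends to $\prod_{i=0}^{j-1}\frac{i+c}{i+2c}$ along every sequence with $m/n\to\infty$. These are the moments of $Z$. □

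### 2.3. Long-run behaviour of the midpoint estimators

We first define the rates of the limit process. A *block* is a nonempty interval of integers $I\subsetneq\{0,\dots,r\}$, and $\partial I$ is the set of its one or two neighbours in $\{0,\dots,r\}$. For $k\in I$ and $j\in\partial I$, set
$$h_I(k,j)=\begin{cases}1&\text{if }|\partial I|=1,\\[2pt] 1-\dfrac{|k-j|}{|I|+1}&\text{if }|\partial I|=2.\end{cases}$$

We attach positive numbers $(\theta_k^I)_{k\in I}$ to each block by induction on $|I|$. The complement of a nonempty set $B\subset\{0,\dots,r\}$ splits into maximal blocks $J$, and we write
$$q_k(B)=\theta_k^J\quad(k\in J),\qquad q_j(B)=-\sum_{J:\,j\in\partial J}\ \sum_{k\in J}h_J(k,j)\,\theta_k^J\quad(j\in B).\tag{4}$$
The matrix
$$R^I=\big(q_k(\partial I\cup\{j\})\big)_{j,k\in I}$$
involves only blocks strictly inside $I$, and its off-diagonal entries are positive. Let $\lambda_I$ be its Perron–Frobenius eigenvalue, which is nonnegative by Lemma A.2. Then $\theta^I$ is the corresponding left eigenvector, normalized to have sum $1+\lambda_I$.

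Up to translation and reflection, $\theta^I$ depends only on $|I|$ and $|\partial I|$. We put $\omega_{g,k}=\theta_k^{\{0,\dots,g-1\}}$, computed with any $r\ge g$. A singleton has $R^I=0$ and $\theta^I=1$, so $\omega_{1,0}=1$. Next,
$$R^{\{0,1\}}=\begin{pmatrix}-1/2&1\\1&-1\end{pmatrix},\qquad\lambda_{\{0,1\}}=\frac{\sqrt{17}-3}4,\qquad\omega_{2,0}=\frac{7-\sqrt{17}}4.\tag{5}$$

**Theorem 2.6.** *There is a unique probability measure $\Lambda$ on $(0,1]$ with $\int v^{g-1}\Lambda(dv)=\omega_{g,0}$ for all $g\ge1$. Let $F$ be any distribution on $[0,1]$. Let $(\xi_\tau)$ be the pure-jump Markov process on $[0,1]$ with initial law $F$ and generator*
$$\mathcal A\psi(t)=\frac12\int\big[\psi((1-v)t)+\psi((1-v)t+v)-2\psi(t)\big]\frac{\Lambda(dv)}v.$$

1) *As $\tau\to\infty$, $\xi_\tau$ converges in law to a variable $\xi_\infty$ whose law does not depend on $F$. We have $\mathbb E\,\xi_\tau=\frac12+e^{-\tau}(\mathbb E X_1-\frac12)$ and*
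$$\operatorname{Var}\xi_\infty=\frac{\sqrt{17}-3}8.$$

2) *Iterate $G_{n1}^{-1}$. If $m/n\to\infty$ and $m/(n\log n)\to\tau\in[0,\infty]$, then $\mu_m\Rightarrow\delta_{\xi_\tau}$. The convergence holds jointly for finitely many values $\tau\in(0,\infty)$.*

In words, at rate $\Lambda(dv)/v$ the point moves a fraction $v$ of the way towards an endpoint chosen by a fair coin. These affine maps can be composed because the sum of the fractions $v$ over a bounded time interval is finite.

The proof rests on the next proposition, established in the appendix. Let $\Gamma=(q_k(\{j\}))_{0\le j,k\le r}$. Its rows sum to zero, with $\Gamma_{jk}=\omega_{j,k}$ for $k<j$ and $\Gamma_{jk}=\omega_{r-j,r-k}$ for $k>j$.

**Proposition 2.7.** *Let $\alpha=\frac12$, and fix $r$ and $\tau<\infty$. Uniformly in $m\le\tau nL$ and in the initial sample, the row vectors $u_m=\mathbb E\,x^{(m)}/n$ satisfy*
$$u_m=u_0\exp\Big(\frac{m}{2nL}\Gamma\Big)+o(1).$$

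*Proof of Theorem 2.6.* Start with all observations equal to 1. By (1) and Proposition 2.7, the measures $\mathbb E\,\mu_{\lfloor\tau nL\rfloor}$ converge to a law $\nu_\tau$ such that $\nu_\tau(e_{r,k})=(e^{\tau\Gamma/2})_{rk}$ for all $r$ and $k$.

Let $\Lambda_\tau$ be the image of $\frac2\tau(1-t)\nu_\tau(dt)$ under $t\mapsto v=1-t$. As $\tau\to0$, all its moments converge. It thus converges to a measure $\Lambda$ on $[0,1]$ with
$$\binom gk\int(1-v)^kv^{g-k-1}\Lambda(dv)=\omega_{g,k},\qquad0\le k<g.\tag{6}$$
The total mass is $\omega_{1,0}=1$. Also $\Lambda(\{0\})\le\omega_{g,g-1}/g$, which tends to 0 by Lemma A.2. Uniqueness holds because moments determine a measure on $[0,1]$.

We combine (6) with the thinning identity $e_{r,k}((1-v)t)=\sum_{j\ge k}e_{r,j}(t)e_{j,k}(1-v)$ and its mirror image. This gives
$$\mathcal Ae_{r,k}=\tfrac12\sum_je_{r,j}\Gamma_{jk}.$$
So the semigroup $P_\tau$ of $\xi$ preserves polynomials and acts on them through $e^{\tau\Gamma/2}$. Each $\Gamma$ is irreducible, hence all moments of $\xi_\tau$ converge, uniformly in the initial law.

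With $\zeta=t-\frac12$, we have $\mathcal A\zeta=-\zeta$ and $\mathcal A\zeta^2=-(2-\omega_{2,0})\zeta^2+\omega_{2,0}/4$. Assertion 1) now follows from (5).

For a polynomial $\psi$, Proposition 2.7 and the Markov property give
$$\mathbb E\big(\mu_{m'}(\psi)\mid\text{generation }m\big)=\mu_m\big(P_{(m'-m)/(nL)}\psi\big)+o(1),\tag{7}$$
uniformly when $(m'-m)/(nL)$ stays bounded. By Proposition 2.4, when $m/n\to\infty$ every limit in law of $\mu_m$ is a random Dirac mass. For finite $\tau$, (7) applied from generation 0 identifies the law of its position. For $\tau=\infty$, apply (7) from generation $m-\lfloor snL\rfloor$ and let $s\to\infty$.

Finally, Proposition 2.4 yields $\mathbb E|\mu_m(\psi)\mu_m(\psi')-\mu_m(\psi\psi')|\to0$ for polynomials $\psi,\psi'$. Using this and (7) repeatedly, we get $\mathbb E\prod_i\mu_{m_i}(\psi_i)\to\mathbb E\prod_i\psi_i(\xi_{\tau_i})$, which proves joint convergence. □

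We close this section with the extrapolated estimator.

**Theorem 2.8.** *Suppose that $F$ has a density $f\ge c_0>0$ on $[0,1]$, and let $Y^{(m)}$ be the generations obtained with $G_{n2}^{-1}$. For each $n\ge2$, their points converge almost surely to a common limit $Y_{n,\infty}$ as $m\to\infty$, and*
$$\mathbb E\max_i|Y_i^{(m)}-Y_{n,\infty}|\le\frac2{c_0}\Big(\frac n{n+1}\Big)^m.$$
*The law of $Y_{n,\infty}$ tends to $F$ as $n\to\infty$.*

*Proof.* Let $D_k^{(m)}$, $1\le k<n$, be the spacings of $Y^{(m)}$. The slopes of $G_{n2}^{-1}$ are the $nD_k^{(m)}$, and a uniform spacing has mean $1/(n+1)$. Since $F^{-1}$ is $c_0^{-1}$-Lipschitz, induction gives
$$\mathbb E D_k^{(m)}\le\frac1{c_0(n+1)}\Big(\frac n{n+1}\Big)^m.\tag{8}$$
The intervals
$$\Big[\min Y^{(m)}-\tfrac12\sum_{j\ge m}D_1^{(j)},\ \ \max Y^{(m)}+\tfrac12\sum_{j\ge m}D_{n-1}^{(j)}\Big]$$
are nested and contain generation $m$. By (8), their mean length is at most $\frac2{c_0}(\frac n{n+1})^m$. This proves the first claim.

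Now run the $G_{n1}^{-1}$ iteration $X^{(m)}$ with the same data and uniform variables. Put $d_m=\mathbb E\frac1n\sum_k|X_k^{*(m)}-Y_k^{*(m)}|$. Then $d_{m+1}$ is the expected $L^1$ distance between the two estimators fitted at generation $m$.

Let $H_X$ be the midpoint polygon of a sample $X$, extended by constants at both ends. It is a combination of the $X_k^*$ with nonnegative weight functions, each of integral $1/n$. Hence $\|H_X-H_Y\|_1\le\frac1n\sum_k|X_k^*-Y_k^*|$. Moreover,
$$\|G_{n1}^{-1}-H_X\|_1=\frac{X_1^*+1-X_n^*}{4n},\qquad\|G_{n2}^{-1}-H_Y\|_1=\frac{D_1+D_{n-1}}{8n}.$$
For $r=1$, the numerator $X_1^*+1-X_n^*$ at generation $m$ has mean $\mathbb E\,z(x^{(m)})$. Lemma 2.3 and (8) thus give
$$d_m\le C\frac{m+n}{nL}+\frac1{4c_0n}.$$
Take $m=\lceil n\sqrt L\rceil$. Then $d_m\to0$, and $\mu_m\Rightarrow\delta_{\xi_0}$ for the $G_{n1}^{-1}$ iteration by Theorem 2.6. The first claim completes the proof. □

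## 3. Discussion

The estimators $G_{n1}^{-1}$ and $G_{n2}^{-1}$ differ only on a set of length $1/n$, and their MISE agree to the second order. Under iteration, that small difference decides whether the data are remembered. The anchored estimator has full support at every generation, yet almost all of its mass gathers near one moving point. Among the anchored polygons with $0\le\alpha\le\frac12$, only the midpoint removes the drift (2), and only the midpoint avoids the splitting of Theorem 2.5.

Several questions remain. The recursion gives every moment of $\Lambda$ and of $\xi_\infty$ as an algebraic number, but we have no closed form for these laws. We have not treated $\alpha>\frac12$, or values of $\alpha$ approaching $\frac12$ with $n$. We also give no rate in Theorem 2.6. Its proof works on logarithmic scales, so the approximation may be rough for moderate $n$.

## Appendix

We use the notation
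$$\mathcal L\Phi(x)=\mathbb E(\Phi(x')\mid x)-\Phi(x),\qquad\ell(s)=\frac{\log(1+s)}L,\qquad x_S=\sum_{j\in S}x_j,\qquad\varepsilon(x)=\sum_j(1+x_j)^{-1/2}.$$

**Lemma A.1.** *Fix $k$, sets $S_1,\dots,S_N$ that all contain $k$, and a smooth function $A$ on $\mathbb R^N$. For $\Phi(x)=x_kA(\ell(x_{S_1}),\dots,\ell(x_{S_N}))$,*
$$L\,\mathcal L\Phi=Lb_kA+\frac12\sum_{i=1}^N\partial_iA\,\frac{x_k}{1+x_{S_i}}\Big(1-\frac{x_{S_i}}n\Big)+\mathcal O\big(\varepsilon+|b|+L^{-1}\big),$$
*uniformly in $x$. Here $A$ and $\partial_iA$ are evaluated at $(\ell(x_{S_i}))_i$.*

*Proof.* Let $\Delta=x'-x$. By Lemma 2.2, $\mathbb E\Delta=b$ and
$$\mathbb E\Delta_i\Delta_j=\delta_{ij}x_i-x_ix_j/n+\mathcal O(1),\qquad\mathbb E|\Delta_j|^t\le C_t(1+x_j)^{t/2}\quad(t>0).$$
Let $\Xi$ be the largest of the ratios $(1+x_j')/(1+x_j)$ and their inverses. It has bounded moments of all orders, because a binomial variable $Y$ satisfies $\mathbb E(1+Y)^{\pm t}\le C_t(1+\mathbb EY)^{\pm t}$.

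Since every $S_i$ contains $k$, we have $\partial_j\Phi=\delta_{jk}A+\mathcal O(1/L)$ and, for $\nu=2,3$,
$$|\partial_{j_1}\cdots\partial_{j_\nu}\Phi|\le\frac CL(1+x_k)\prod_{i=1}^\nu(1+x_k+x_{j_i})^{-1}.$$
Along the segment $[x,x']$, this bound changes by a factor at most $C\Xi^4$. By Hölder's inequality, the third-order Taylor remainder has mean $\mathcal O(\varepsilon/L)$. The $\mathcal O(1)$ errors in the second moments also contribute $\mathcal O(\varepsilon/L)$. The first-order term is $b_kA+\mathcal O(|b|/L)$.

It remains to compute $\frac L2\sum_{i,j}(\delta_{ij}x_i-x_ix_j/n)\partial_i\partial_j\Phi$. The terms containing second derivatives of $A$ are $\mathcal O(1/L)$. With $s=x_{S_i}$, the coefficient of $\partial_iA$ is
$$x_k\Big(1-\frac sn\Big)\Big(\frac1{1+s}-\frac s{2(1+s)^2}\Big)=\frac12\,\frac{x_k}{1+s}\Big(1-\frac sn\Big)+\mathcal O(\varepsilon).\qquad\square$$

*Proof of Lemma 2.3.* Take $\Phi=x_k(1-\ell(x_k))$, so that $0\le\Phi\le n/L$. Lemma A.1 gives $L\mathcal L\Phi=Lb_k(1-\ell(x_k))+\mathcal O(1)$. All the intervals $[p_K,p_{K+1}]$ have length at least $1/(4n)$.

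For $r=1$, (2) gives $b_0\ge\frac18\mathbb I\{x_0=0\}-x_0/n$. With $k=0$, we obtain
$$L\mathcal L\Phi\ge\tfrac L8\mathbb I\{x_0=0\}-C.$$
Summing expectations over time bounds the expected number of times at which $x_0=0$ by $C(M+n)/L$. The other end is symmetric.

For $r=2$, we have $b_1\ge\frac1{12}\mathbb I\{x_1=0\}-x_1/n-2\,\mathbb I\{x_0x_2=0\}$. The same argument with $k=1$, together with the case $r=1$, bounds the expected number of times at which $x_1=0$.

For general $r$, $z=1$ means that some $V_i$ has rank $0$ or $n$, or that two of them have equal ranks. A union bound concludes. □

**Lemma A.2.** *For every block, $\lambda_I\ge0$. Moreover, $\sum_k\omega_{g,k}\le1+\frac12\log_2g$.*

*Proof.* We argue by induction on $|I|$. For a vector $\eta$ indexed by $I$,
$$(R^I\eta)_j=\sum_J\sum_{k\in J}\theta_k^J\big(\eta_k-h_J(k,j)\eta_j\big),$$
where $J$ runs over the components of $I\setminus\{j\}$.

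Take $\eta_k=\operatorname{dist}(k,\partial I)$. If $J$ has two neighbours, the terms are nonnegative by concavity. If $J$ has one, they are nonnegative by monotonicity. So $R^I\eta\ge0$ with $\eta>0$, which gives $\lambda_I\ge0$.

Now take $\eta=1$. A component with one neighbour contributes 0. A component with two contributes $(1+\lambda_J)/2$, because $\theta^J$ is symmetric. Since $\lambda_I$ is at most the largest row sum, induction gives $1+\lambda_I\le\log_2(|I|+1)$ when $|\partial I|=2$. Here we use $1+\frac12\log_2(l(g-l))\le\log_2g$ for $0<l<g$. When $|\partial I|=1$, at most one component has two neighbours, and the stated bound follows. □

**Lemma A.3.** *Let $\alpha=\frac12$ and $B\ne\emptyset$, and suppose that $x_j\ge1$ for all $j\in B$. With $J$ as in (4),*
$$b_j=-\sum_{J:\,j\in\partial J}\ \sum_{k\in J}h_J(k,j)\,b_k,\qquad j\in B.$$

*Proof.* Let $v_i=\mathbb E(nT_i^*)-K_i$, where $T_1^*\le\dots\le T_r^*$ are the ordered $T_i$, and put $v_0=v_{r+1}=0$. Then $b_j=v_{j+1}-v_j$.

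Let $j<j'$ be consecutive elements of $B$. The ranks $K_{j+1},\dots,K_{j'}$ lie in $[1,n-1]$ and differ from all the others. So (2) gives $v_{j+1}+\dots+v_{j'}=0$. Equivalently,
$$v_{j+1}=-\sum_{j<k<j'}\frac{j'-k}{j'-j}\,b_k,\qquad v_{j'}=\sum_{j<k<j'}\frac{k-j}{j'-j}\,b_k.$$
For $j=\min B$ we have $v_j=\sum_{k<j}b_k$, and for $j=\max B$ we have $v_{j+1}=-\sum_{k>j}b_k$. Substituting in $b_j=v_{j+1}-v_j$ proves the lemma. □

*Proof of Proposition 2.7.* Take any sequence of initial samples and any $M=M_n\le\tau nL$. Write
$$\langle\psi\rangle=\frac1{nL}\sum_{m<M}\mathbb E\,\psi(x^{(m)}),\qquad\text{so that}\qquad\langle L\mathcal L\Phi\rangle=\frac{\mathbb E\,\Phi(x^{(M)})-\mathbb E\,\Phi(x^{(0)})}n.\tag{9}$$
In particular, $u_M-u_0=\langle Lb\rangle$. We shall prove that
$$\langle2Lb\rangle-\langle x/n\rangle\,\Gamma\to0.\tag{10}$$
As the sequences are arbitrary, (10) implies $u_M=u_0+\frac1{2nL}\sum_{m<M}u_m\Gamma+o(1)$ uniformly. The discrete Gronwall inequality then gives the proposition.

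We have $|b_j|\le2z$, and $\langle z\rangle=\mathcal O(1/L)$ by Lemma 2.3. Also $\mathbb P(x_j'=0\mid x)\ge(1-(x_j+2)/n)^n$ when $x_j+2\le n$. Hence $\langle\mathbb I\{x_j\le K\}\rangle\to0$ for each fixed $K$, and $\langle\varepsilon\rangle\to0$. The error term of Lemma A.1 is therefore negligible in $\langle\cdot\rangle$.

Put $\sigma_j=\ell(x_j)$ and $\sigma_I=\max_{j\in I}\sigma_j$, and note that $\ell(x_I)=\sigma_I+\mathcal O(1/L)$. It suffices to prove (10) along a subsequence on which, for all continuous $\psi$ on $[0,1]^{r+1}$,
$$\langle\psi(\sigma)\rangle\to\int\psi\,d\pi,\qquad\langle2Lb_k\psi(\sigma)\rangle\to\int\psi\,d\beta_k.$$
Here $\pi$ is a finite positive measure and the $\beta_k$ are finite signed measures. All are carried by $\{\max_j\sigma_j=1\}$. On the relatively open set $\{\sigma_j>0\text{ for all }j\in B\}$, the $\beta_k$ satisfy the linear relations of Lemma A.3.

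**Step 1: the scales are distinct.** Let $j\ne k$, $\delta>0$ and $\phi(t)=\arctan(t/\delta)$. For $\Phi=x_k\phi(\ell(x_j+x_k)-\ell(x_k))$, Lemma A.1 gives
$$L\mathcal L\Phi=Lb_k\phi-\frac{\phi'}2\,\frac{x_j}{1+x_j+x_k}+\mathcal O_\delta(\varepsilon+L^{-1}).$$
By (9), $\limsup\langle\phi'\,x_j/(1+x_j+x_k)\rangle\le C$, with $C$ independent of $\delta$.

For large $n$, the integrand is at least $1/(6\delta)$ when $x_j\ge\max(x_k,1)$ and $\sigma_j-\sigma_k<\delta/2$. Exchanging $j$ and $k$, we get $\pi(|\sigma_j-\sigma_k|<\delta/2)\le C'\delta$. So the coordinates of $\sigma$ are distinct $\pi$-almost everywhere. Consequently, for $k\in I$,
$$\Big\langle\Big|\frac{x_k}{1+x_I}-\mathbb I\{\sigma_k=\sigma_I\}\Big|\Big\rangle\to0,\qquad\langle x_k/n\rangle\to\pi(\sigma_k=1).\tag{11}$$

**Step 2: a balance equation.** Let $I$ be a block, $k\in I$ and $0<s_0<1$. Let $\phi$ be a smooth function on $[0,1]$ with support in $[0,s_0)$. We claim that, for every bounded Borel function $W$ of $(\sigma_j\vee s_0)_{j\notin I}$,
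$$\int\phi(\sigma_I)W\,d\beta_k=-\int\phi'(\sigma_I)\,\mathbb I\{\sigma_k=\sigma_I\}\,W\,d\pi.\tag{12}$$
Both sides are finite measures in $W$. By density, we may assume that $W$ is smooth, with $\partial_jW=0$ when its $j$-th argument is at most $s_0$. We apply Lemma A.1 to
$$\Phi=x_k\,\phi(\ell(x_I))\,W\big((\ell(x_k+x_j))_{j\notin I}\big).$$
On the support of $\phi$, we have $x_I\le(n+1)^{s_0-\eta}$ for some $\eta>0$. This has three consequences:

- $\Phi$ and $x_I$ are $o(n)$ there, so $\langle L\mathcal L\Phi\rangle\to0$ by (9).
- The terms containing $\partial_jW$ are $\mathcal O(n^{-\eta})$, since $\partial_jW\ne0$ forces $1+x_k+x_j\ge(n+1)^{s_0}$.
- The last factor of $\Phi$ equals $W(\sigma)+\mathcal O(1/L)$.

Passing to the limit with (11) gives (12).

**Step 3: identification of the $\beta_k$.** Call $s\in(0,1)$ *regular* if $\pi$ and the $|\beta_k|$ give no mass to the hyperplanes $\{\sigma_j=s\}$. All but countably many $s$ are regular. Call $W$ *$(I,s)$-admissible* if it is a bounded Borel function of $(\sigma_j\vee s)_{j\notin I}$ that vanishes unless $\sigma_j>s$ for all $j\in\partial I$. We prove by induction on $|I|$ that, for regular $s$ and admissible $W$,
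$$\int_{\{\sigma_I\le s\}}W\,d\beta_k=\frac{\theta_k^I}s\int_{\{\sigma_I\le s\}}W\,d\pi,\qquad k\in I.\tag{13}$$

Fix a regular $s_0$ and an $(I,s_0)$-admissible $W\ge0$. For $s<s_0$, put
$$a_k(s)=\int_{\{\sigma_I\le s\}}W\,d\beta_k.$$
Let $\pi_k$ be the image of the measure $\mathbb I\{\sigma_k=\sigma_I\}W\,d\pi$ under $\sigma_I$. The left side of (12) equals $-\int\phi'(s)a_k(s)\,ds$. Hence
$$\pi_k(ds)=a_k(s)\,ds\quad\text{on }[0,s_0).\tag{14}$$
In particular, $\pi_k$ has no atom at 0, and the right-continuous function $a_k$ is nonnegative.

For regular $s<t<s_0$, split the event $\{s<\sigma_I\le t\}$ into the sets
$$E_B=\{\sigma_j\in(s,t]\text{ for }j\in B,\ \ \sigma_j\le s\text{ for }j\in I\setminus B\},\qquad\emptyset\ne B\subset I.$$
If $J$ is a component of $I\setminus B$, then $W\mathbb I_{E_B}=W'\,\mathbb I\{\sigma_J\le s\}$ for some $(J,s)$-admissible $W'$. We use the induction hypothesis for $k\notin B$, and then Lemma A.3 with the set $B\cup\partial I$ for $k\in B$. This gives
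$$\int_{E_B}W\,d\beta_k=\frac{q_k(B\cup\partial I)}s\int_{E_B}W\,d\pi,\qquad k\in I.\tag{15}$$
When $|I|=1$ there is no component $J$, and (15) follows from Lemma A.3 alone.

Now divide $[s,t]$ into short intervals with regular endpoints, and sum (15) over them. By Step 1, the total contribution of the sets with $|B|\ge2$ vanishes as the mesh tends to 0. The set $B=\{j\}$ contributes $R^I_{jk}\int_s^t\pi_j(dv)/v$ in the limit. By (14), the row vector $a=(a_k)_{k\in I}$ satisfies
$$a(t)-a(s)=\int_s^ta(v)R^I\,\frac{dv}v.$$
By right continuity, this holds for all $0<s<t<s_0$. Thus $a(t)=a(s)\exp(\log(t/s)R^I)$.

The Perron–Frobenius theorem shows that, as $s\to0$, the direction of $\rho\exp(\log(t/s)R^I)$ tends to that of $\theta^I$, uniformly over nonzero vectors $\rho\ge0$. Since $a(s)\ge0$, we conclude that
$$a(t)=\kappa\,t^{\lambda_I}\theta^I\quad\text{for some }\kappa\ge0.$$
Recall that $\sum_k\theta_k^I=1+\lambda_I$. Step 1 and (14) then give
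$$\int_{\{\sigma_I\le t\}}W\,d\pi=\sum_{k\in I}\pi_k([0,t])=\kappa\,t^{1+\lambda_I}.$$
Letting $t\uparrow s_0$ proves (13) at $s_0$.

**Step 4: conclusion.** For regular $s$ and nonempty $B\subset\{0,\dots,r\}$, let $E_B'$ be the event that $B$ is exactly the set of indices with $\sigma_j>s$. These events carry $\pi$ and all the $\beta_k$. As in (15), equation (13) and Lemma A.3 give
$$\beta_k(E_B')=\frac{q_k(B)}s\,\pi(E_B').$$
Sum over $B$ and let $s\uparrow1$. By Step 1 only singletons remain, so
$$\beta_k\big([0,1]^{r+1}\big)=\sum_j\pi(\sigma_j=1)\,\Gamma_{jk}.$$
In view of (11), this is (10). □
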